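# A Short Proof of the Factor 3 for Succinct Biobjective Trade-off Curves

Claude

*Autonomous unpublished manuscript*

## Abstract

An ε-Pareto set is a set of solutions that matches every solution within a factor 1+ε in all objectives. Consider a problem with two objectives, whose values are positive $m$-bit rationals and whose solutions are accessed through a *Gap* routine. Let $k$ be the size of the smallest ε-Pareto set. Vassilvitskii and Yannakakis proved that an ε-Pareto set with at most $3k$ points can be computed with $O(k\log(m/\epsilon))$ *Gap* calls of tolerance $\Omega(\epsilon)$ (the bounds are stated for $\epsilon\le 1$). They also proved that no polynomial black-box algorithm guarantees a factor below 3. We give short, self-contained proofs of both results. The factor 3 is deduced from one inequality about consecutive rounds of a plain greedy loop. The same inequality gives their relaxed result: for any $\epsilon'>\epsilon$, one can compute an ε′-Pareto set with at most $k$ points.

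## 1 Introduction

A traveler choosing a flight looks at both the fare and the duration. An engineer choosing a circuit looks at both speed and power. Usually no option wins on both counts, and the sensible options form a *trade-off*, or *Pareto*, curve. For combinatorial problems this curve can have exponentially many points, so one settles for an *ε-Pareto set*, which represents every solution up to a factor 1+ε in each objective.

Papadimitriou and Yannakakis [PY] showed that, for a fixed number of objectives, such sets can be built in polynomial time for all ε exactly when an approximate feasibility question, the *Gap* problem, can be answered in polynomial time. The set they build may be far larger than necessary. How close can we get to the smallest one, and how many *Gap* calls does it take?

Vassilvitskii and Yannakakis [VY] settled the approximation ratio for two objectives: a factor 3 is achievable, with logarithmically many calls per point, and no smaller factor is achievable in general. Their algorithm traces the curve on a fine grid, which yields at most 11 times too many points, and then thins the result optimally. The analysis takes six lemmas. A second algorithm, with its own analysis, treats the case where ε may be relaxed.

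The closest later work is by Bazgan, Jamain and Vanderpooten [BJV], whose 3-approximation is described in [HB+] as the simpler alternative. It is a one-pass greedy algorithm that alternates between the two objectives, using a routine called SoftRestrict that is polynomially equivalent to *Gap*. As we recall it, their loop also keeps a running maximum of thresholds and has a step that repairs a poor answer, and its size bound is an induction against a sorted optimal set. The alternating greedy scheme appears earlier in [KP] for explicitly given points, in the relaxed algorithm of [VY], and in Diakonikolas and Yannakakis [DY], who also obtain a factor 2 from a stronger routine.

We claim no novelty for this scheme, and our search routine is a form of SoftRestrict. Our contribution is the analysis, which works for the bare loop with no safeguards. Each round finds an auxiliary solution, a *witness*, before it selects an output point. We count the witnesses, following the standard idea of bounding a cover by a packing. One inequality shows that consecutive witnesses enclose an empty corner. Applied to the witnesses themselves, it shows that they are well spaced. Applied once more, it shows that no solution covers more than three of them. The count needs no case analysis, no induction and no ordering of an optimal set.

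Section 2 gives the definitions. Section 3 proves the lower bound, the factor 3 algorithm and the relaxed version, which are Theorems 1, 8 and 12 of [VY]. The only outside result used in the proofs is the NP-completeness of satisfiability [GJ].

## 2 Preliminaries

An instance has a nonempty set of solutions, given implicitly. Each solution $s$ has two polynomially computable objective values $x(s)$ and $y(s)$, and we identify $s$ with the point $(x(s),y(s))$. The values are positive rationals with at most $m$ bits in the numerator and in the denominator, so they lie in $[2^{-m},2^m]$. Here $m$ is known and is polynomial in the size of the instance. Both objectives are minimized; an objective to be maximized is replaced by its reciprocal.

We write $u\le v$ for coordinatewise comparison, and say that $u$ *$c$-covers* $v$ if $u\le cv$. A set of solutions is an *ε-Pareto set* if every solution is $(1+\epsilon)$-covered by one of its members. Throughout, $\epsilon>0$ is rational and $k$ is the minimum size of an ε-Pareto set.

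Given a point $b$ and a tolerance $\delta>0$, the routine $\mathrm{GAP}_\delta(b)$ does one of two things:

- it returns a solution $s\le b$ (a YES answer); or
- it returns NO, which is permitted only if no solution $s$ satisfies $(1+\delta)s\le b$.

When both answers are permitted it may give either one. In particular, we do not assume that it is monotone in $b$. The routine is *fully polynomial* if its time is polynomial in the size of its input and in $1/\delta$.

An algorithm is *generic* if all it knows about the instance is its size, the bound $m$, and the answers of GAP. A *polynomial* generic algorithm must keep $1/\delta$ polynomial in $1/\epsilon$ and the size of the instance.

## 3 Two Objectives

Section 3.1 shows that the factor 3 cannot be improved, and Section 3.2 achieves it. Section 3.3 runs the same algorithm with other parameters to handle a relaxed ε. The two algorithmic sections do not depend on Section 3.1.

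### 3.1 Lower Bound

We use the five-point configuration of [VY], in which two points are hidden just behind two others. In place of their knapsack reduction we use a standard padding argument, so that one construction proves both parts of the theorem.

**Theorem 1.** *Fix $\epsilon>0$.*

*a. No polynomial generic algorithm approximates the smallest ε-Pareto set of biobjective problems within a factor less than 3.*

*b. There is a biobjective problem with a fully polynomial GAP routine for which no polynomial time algorithm does so, unless P = NP.*

*Proof.* An instance consists of a Boolean formula $\varphi$ in $n\ge1$ variables and a rational $\alpha>1$. Let $\gamma=1+2^{-n}$ and $H=2\alpha^2$, so that $H/\gamma>\alpha^2$. There are three *basic* solutions
$$u=(\alpha,\alpha),\qquad v=(1,H),\qquad v'=(H,1).$$
Each satisfying assignment of $\varphi$ contributes two more solutions, with values $v/\gamma$ and $v'/\gamma$.

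If $\delta\ge2^{-n}$, then GAP returns a basic solution $\le b$ if there is one, and NO otherwise. This is correct: if a solution $s$ has $(1+\delta)s\le b$, then $s$ or $\gamma s$ is basic and is at most $b$. If $\delta<2^{-n}$, then GAP tries all $2^n<1/\delta$ assignments and answers exactly. The routine is fully polynomial.

Take $\alpha=1+\epsilon$. If $\varphi$ is unsatisfiable, then $u$ $\alpha$-covers every solution, so $k=1$. Suppose that $\varphi$ is satisfiable. Then $u$ is $\alpha$-covered only by itself, $v/\gamma$ only by itself and $v$, and $v'/\gamma$ only by itself and $v'$. Hence $k=3$. An approximation within a factor less than 3 therefore decides satisfiability, which proves (b).

For (a), take a satisfiable and an unsatisfiable formula in $n$ variables, of the same length polynomial in $n$, and use the same bound $m$ for both. For large $n$, a polynomial generic algorithm uses only tolerances $\delta\ge2^{-n}$. It receives the same answers on both instances, and so gives the same output, although $k=3$ in one and $k=1$ in the other. □

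### 3.2 The 2-Objective Algorithm

The algorithm has two rational parameters: a tolerance $0<\delta<1$ and a covering ratio $\alpha\ge(1+\delta)^3$. Put
$$\beta=1+\delta,\qquad h=\alpha/\beta^3\ge1 .$$
We first use GAP to approximately minimize one objective under a bound on the other.

**Lemma 2.** *There is a procedure $\mathrm{LOW}(a)$ that makes $O(\log(m/\delta))$ calls to $\mathrm{GAP}_\delta$ and either returns NO, in which case no solution has $x(s)\le a$, or returns a solution $w$ such that*
$$x(w)\le\beta a,\qquad\text{and}\qquad y(w)<\beta^2y(s)\ \text{ for every solution $s$ with } x(s)\le a.$$

*Proof.* Let $J=2m\lceil1/\delta\rceil+1$, so that $\beta^{J-1}\ge2^{2m}$. Consider the points $b_j=(\beta a,\ \beta^j2^{-m})$ for $-1\le j\le J$. A NO at $b_j$ means that every solution $s$ with $x(s)\le a$ has $y(s)>\beta^{j-1}2^{-m}$. So if the answer at $b_J$ is NO, there is no such solution, and we return NO.

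Otherwise we have a YES at $b_J$. The answer at $b_{-1}$ must be NO, since this point lies below all solutions. Bisect the range of indices, keeping a NO at the lower end and a YES at the upper end, until the ends are $j-1$ and $j$. Return the solution $w$ obtained at $b_j$. Then $x(w)\le\beta a$ and $y(w)\le\beta^j2^{-m}$, while every solution $s$ with $x(s)\le a$ has $y(s)>\beta^{j-2}2^{-m}$. □

Let LEFT be the same procedure with $x$ and $y$ exchanged. The algorithm sweeps from right to left. In each round it finds a low witness $w_i$, and then goes as far left as it can while rising by a factor of about $h$.

> **SWEEP**
> $a_1=2^m$
> For $i=1,2,\dots$ do the following:
> &emsp;$w_i=\mathrm{LOW}(a_i)$; if this is NO, return $\{q_1,\dots,q_{i-1}\}$
> &emsp;$q_i=\mathrm{LEFT}(h\,y(w_i))$
> &emsp;$a_{i+1}=x(q_i)/\alpha$

The call to LEFT never returns NO, because $w_i$ itself meets the bound $h\,y(w_i)$.

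**Lemma 3.** *If SWEEP halts, then every solution is $\alpha$-covered by a returned point.*

*Proof.* Suppose that it halts in round $t+1$, and let $s$ be a solution. Then $a_{t+1}<x(s)\le a_1$, so $a_{i+1}<x(s)\le a_i$ for some $i\le t$. Hence $x(q_i)=\alpha a_{i+1}<\alpha\,x(s)$. By Lemma 2,
$$y(q_i)\le\beta h\,y(w_i)<\beta^3h\,y(s)=\alpha\,y(s).\qquad\square$$

The next lemma is the inequality on which the count rests. It says that no solution lies at or below and to the left of the corner $(h\,x(w_{i+1}),\ h\,y(w_i))$.

**Lemma 4.** *For any two consecutive witnesses and any solution $p$,*
$$y(p)\le h\,y(w_i)\quad\Longrightarrow\quad x(p)>h\,x(w_{i+1}).\tag{1}$$

*Proof.* By Lemma 2, applied first to $w_{i+1}$ and then to $q_i$,
$$h\,x(w_{i+1})\le h\beta a_{i+1}=x(q_i)/\beta^2<x(p).\qquad\square$$

**Lemma 5.** *No solution $h^2$-covers more than three witnesses.*

*Proof.* The witnesses are solutions, so (1) applies to them. For $p=w_i$ its hypothesis is true. For $p=w_{i+1}$ its conclusion is false. Therefore
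$$x(w_i)>h\,x(w_{i+1})\qquad\text{and}\qquad y(w_{i+1})>h\,y(w_i).\tag{2}$$
Let $w_i$ be the first witness that a solution $p$ $h^2$-covers, and let $w_j$ be a witness with $j\ge i+3$. Then $y(p)\le h^2y(w_i)<h\,y(w_{i+1})$. By (1) and (2),
$$x(p)>h\,x(w_{i+2})>h^2x(w_{i+3})\ge h^2x(w_j).$$
So $p$ does not $h^2$-cover $w_j$. □

It remains to choose the parameters.

**Theorem 6.** *For every biobjective instance and every $\epsilon>0$, SWEEP with $\alpha=1+\epsilon$ and $1/\delta=6+6/\epsilon$ returns an ε-Pareto set of size at most $3k$, using $O(k\log(m/\delta))$ calls to $\mathrm{GAP}_\delta$. For $\epsilon\le1$ this is $O(k\log(m/\epsilon))$ calls, with $1/\delta=O(1/\epsilon)$.*

*Proof.* We have $\beta^{-6}\ge(1-\delta)^6\ge1-6\delta=1/\alpha$. Thus the parameters are admissible, and $h^2=\alpha^2/\beta^6\ge1+\epsilon$. Every witness is therefore $h^2$-covered by one of the $k$ points of a smallest ε-Pareto set. By Lemma 5 there are at most $3k$ witnesses. So SWEEP halts after at most $6k+1$ calls to LOW and LEFT, and returns at most $3k$ points. These form an ε-Pareto set by Lemma 3, and Lemma 2 bounds the number of GAP calls. □

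Outside GAP, the only work is to write down the queries. Each bound passed to LOW or LEFT is either $2^m$ or an objective value multiplied by $h$ or $1/\alpha$. The queries thus have size polynomial in $m$, $1/\delta$ and the size of ε. Since $h\ge\beta$ here, (2) also limits the number of rounds to $O(m/\delta)$. Hence SWEEP runs in (fully) polynomial time whenever GAP does.

### 3.3 Algorithm for Relaxed ε

If the output may have a larger error than the set we compare it with, we can make $h$ itself at least $1+\epsilon$. The factor 3 then disappears.

**Theorem 7.** *For every biobjective instance and all rationals $\epsilon'>\epsilon>0$, SWEEP with $\alpha=1+\epsilon'$ and $1/\delta=3(1+\epsilon')/(\epsilon'-\epsilon)$ returns an ε′-Pareto set of size at most $k$, using $O(k\log(m/\delta))$ calls to $\mathrm{GAP}_\delta$. For $\epsilon'\le1$ we have $1/\delta=O(1/(\epsilon'-\epsilon))$.*

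*Proof.* Now $h=\alpha\beta^{-3}\ge\alpha(1-3\delta)=1+\epsilon$. If a solution $p$ $h$-covers $w_i$, then (1) and (2) give $x(p)>h\,x(w_{i+1})\ge h\,x(w_j)$ for every later witness $w_j$. So no solution $(1+\epsilon)$-covers two witnesses, and there are at most $k$ of them. Lemmas 2 and 3 complete the proof. □

## 4 Conclusions

For two objectives, both guarantees come from one loop and from the empty corner (1). The proof of Lemma 5 shows where the number 3 arises. One round absorbs a factor $h$ in the $y$ coordinate, one round crosses the corner, and one round gains a factor $h$ in the $x$ coordinate. The algorithm also produces a packing that accounts for the size of its output: in the setting of Theorem 6, no solution $(1+\epsilon)$-covers two of $w_1,w_4,w_7,\dots$

The argument relies on the witnesses forming a chain in the plane, and it does not address the results of [VY] for three or more objectives. There the same ε admits no constant factor for generic algorithms, and the factor 4 algorithm of [VY] for three objectives needs $\epsilon'>(1+\epsilon)^2-1$. It would be interesting to know whether a similar packing of witnesses can shorten that proof.
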